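\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\alg}{\mathsf{CholeskyBound}}
\newcommand{\core}{\mathsf{Core}}
\newcommand{\tukey}{\mathsf{TukeyEM}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\csch}{csch}

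\title{The Cost of Differentially Private Data Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Many differentially private regression methods need bounds on the data, and their accuracy depends on how well those bounds fit the shape of the features. An analyst without bounds can learn them privately, and may hope that this is cheap because rough bounds suffice. We determine the cost. For Gaussian data in $\R^d$, learning an ellipsoid that matches the covariance to within a factor $\kappa$ takes $\tilde\Theta(d^{3/2}/(\eps\log\kappa))$ samples, for every $2\le\kappa\le e^{\sqrt d}$. Even quasi-polynomially loose bounds therefore cost about $d^{3/2}$ samples, while regression itself costs about $d$. Our algorithm is efficient, needs no prior bounds, and reaches $\tilde O(d/\eps)$ samples at $\kappa=e^{\sqrt d}$. It uses a fixed ordering of the coordinates, and some dependence on the basis is unavoidable: a private algorithm that commutes with all linear changes of variables needs $\Omega(d^{3/2}/\eps)$ samples to release a positive definite matrix at all, however inaccurate.
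\end{abstract}

\section{Introduction}
Standard private regression methods, such as perturbing the sufficient statistics \cite{DTTZ14,W18}, calibrate their noise to a region that contains the data. Amin, Joseph, Ribero and Vassilvitskii \cite{AJRV23} argued that analysts can rarely supply such a region. They designed $\tukey$ to work without one, by selecting a deep point among non-private models fit to disjoint subsets.

There is an obvious alternative: spend some of the privacy budget on learning bounds, then run a standard method. A bound on the norm is cheap, but it is a poor fit when features are correlated, and the error of the standard methods grows with the condition number \cite{BHH24}. What they need is an ellipsoid of roughly the right shape. Learning one to within a constant factor takes about $d^{3/2}$ samples. But the ellipsoid is only an intermediate product, and a factor of $d$, or $d^{100}$, might be tolerable. The known results leave open whether such rough bounds are much cheaper.

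A second question comes from the design of $\tukey$. To run quickly it measures depth along the coordinate axes, giving up the affine invariance of exact Tukey depth. Can the right axes be learned cheaply? And is a fixed basis only a computational convenience? This paper answers these questions together.

\subsection{Contributions}
Call $\hat\Sigma$ a \emph{$\kappa$-bound} for $\Sigma$ if $\kappa^{-1}\Sigma\preceq\hat\Sigma\preceq\kappa\Sigma$. Throughout, $d\ge2$, $0<\eps\le1$, $0<\delta<1$, and $c,C$ denote positive absolute constants. Our algorithm trades looseness for samples.

\begin{theorem}\label{thm:upper}
Let $\kappa\ge2$ and $\Lambda=\log(25d/\delta)$. $\alg$ is $(\eps,\delta)$-DP and uses $O(nd^2+d^3\Lambda)$ arithmetic operations. For every $\Sigma\succ0$, given
\[
n\ \ge\ \frac{C\Lambda^3}{\eps}\Big(d+\frac{d^{3/2}}{\log\kappa}\Big)
\]
samples from $\calN(0,\Sigma)$, it returns a $\kappa$-bound for $\Sigma$ with probability at least $2/3$.
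\end{theorem}

The gain is only logarithmic in $\kappa$. Our main result shows that this is optimal, even if the algorithm already knows a $\kappa^{80}$-bound and may be arbitrarily wrong in half of the directions.

\begin{theorem}\label{thm:lower}
Let $\kappa>1$ and $\delta\le(\eps/d)^3$, and let $\calM$ be $(\eps,\delta)$-DP. Suppose that for every $\Sigma$ with $\kappa^{-80}I\preceq\Sigma\preceq\kappa^{80}I$, given $n$ samples from $\calN(0,\Sigma)$, with probability at least $1/2$ it returns $\hat\Sigma\succ0$ such that at least half of the eigenvalues of $\Sigma^{-1}\hat\Sigma$ lie in $[1/\kappa,\kappa]$. Then
\[
n\ \ge\ \frac{c\,d^{3/2}}{\eps\log\kappa}.
\]
The same holds if $\Sigma^{-1}\hat\Sigma$ is rescaled to have determinant one before its eigenvalues are counted.
\end{theorem}

The second version covers preconditioners, for which only the condition number matters. Corollary~\ref{cor:convex} extends the bound to convex clipping regions of any shape. Finally, an algorithm that ignores the basis gains nothing from looseness.

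\begin{theorem}\label{thm:equi}
Let $\delta\le(\eps/d)^3$, and let $\calM$ be $(\eps,\delta)$-DP and linearly equivariant (Definition~\ref{def:equi}). Suppose that, given $n$ samples from $\calN(0,I)$, it returns a positive definite matrix with probability at least $1/2$. Then $n\ge c\,d^{3/2}/\eps$.
\end{theorem}

Theorem~\ref{thm:equi} has no accuracy hypothesis. It is tight up to logarithms, since $\alg$ is linearly equivariant when $\kappa=2$. At $\kappa=e^{\sqrt d}$, equivariance thus costs a factor $\tilde\Theta(\sqrt d)$ in samples.

The results have three limitations. First, the upper and lower bounds match up to powers of $\log(d/\delta)$ for all $\eps$ when $2\le\kappa\le e^{\sqrt d}$. For larger $\kappa$ they match only for constant $\eps$, using the fact that $n\ge d$ is necessary without privacy (Lemma~\ref{lem:trivial}). Second, privacy holds for all inputs, but utility is proved for Gaussian data. Third, the algorithm is analyzed in exact real arithmetic with unoptimized constants, and we report no experiments.

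\subsection{Related Work}
Kamath, Li, Singhal and Ullman \cite{KLSU19} introduced private preconditioning. Their algorithm improves a known bound to a constant one with $\tilde O(d^{3/2}/\eps)$ samples. Later work removed the initial bound \cite{KMSSU22,AL22,KMV22}, and Brown, Hopkins and Smith \cite{BHS23} did so with $\tilde O(d^{3/2}/\eps)$ samples. To our knowledge, no earlier algorithm uses substantially fewer samples for any finite $\kappa$ and arbitrary $\Sigma$.

The closest lower bounds use fingerprinting \cite{DTTZ14,KMS22}. Narayanan \cite{N23} and Portella and Harvey \cite{PH24} established the rate $d^{3/2}/(\alpha\eps)$ for relative spectral error $\alpha$ below a constant. Their hard covariances are well conditioned with high probability, so on those instances the identity is already a $\kappa$-bound for a large constant $\kappa$. Padding arguments reach large approximation factors for related problems, but lose polynomially in the factor \cite{PTU24}. Theorem~\ref{thm:lower} recovers the known rate as $\kappa\to1$ and loses only $\log\kappa$ as $\kappa$ grows.

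Another line of work avoids releasing the geometry. It estimates means \cite{BGSUZ21,BHS23} and regression coefficients \cite{BHH24} from $\tilde O(d)$ samples at constant $\eps$. Its motivation is the cost of constant-factor covariance estimation. We show that the motivation survives when the covariance is needed only very roughly.

We borrow several tools. The Wishart noise in our algorithm is the Gaussian sampling mechanism \cite{AKTVZ23}. Turning a one-sided guarantee into privacy by subsampling goes back to the parity learner of \cite{KLNRS11}. Combining it with a soft test is also the pattern of the subsample-test-aggregate reduction of Rubinstein et al., described in \cite[Section 1.2]{AAS26}. The advantage of triangular over fully equivariant covariance estimators was discovered, without privacy, by James and Stein \cite{JS61}. Our lower bound starts from the van Trees argument \cite{GL95}, which has been used for privacy before \cite{CCV24}, and from a score-attack estimate \cite{CWZ23}. Identities \eqref{eq:Q} and \eqref{eq:Q0} are classical in the theory of Calogero--Sutherland systems \cite{OP83}. The new steps are the graded triangular noise and the comparison of two spectral quantities whose leading terms cancel exactly.

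\section{Preliminaries}
Datasets are finite multisets of vectors in $\R^d$, and neighbors differ by adding or removing one record.

\begin{definition}[\cite{DMNS06}]
A mechanism $\calM$ is \emph{$(\eps,\delta)$-DP} if $\Prob[\calM(D)\in E]\le e^\eps\,\Prob[\calM(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.
\end{definition}

A mechanism may abstain by returning $\bot$. An invertible matrix $F$ acts on records by $x\mapsto Fx$, on positive definite matrices by $\Sigma\mapsto F\Sigma F^\top$, and on subspaces by $V\mapsto FV$. It fixes $\bot$.

\begin{definition}\label{def:equi}
$\calM$ is \emph{linearly equivariant} if $\calM(FD)$ is distributed as $F\calM(D)$ for every $D$ and every invertible $F$.
\end{definition}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We use the following standard tail bounds. The first is from \cite{LM00} and the others are in \cite{V18}.

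\begin{lemma}\label{lem:tails}
Let $t\ge1$.
\begin{enumerate}
\item For independent standard normals $\gamma_i$ and weights $a_i\ge0$, the sum $\sum_ia_i(\gamma_i^2-1)$ exceeds $2|a|\sqrt t+2t\max_ia_i$ with probability at most $e^{-t}$.
\item The empirical second moment of $m\ge C(k+t)$ samples from $\calN(0,I_k)$ is within $0.04$ of $I_k$ in operator norm, except with probability $e^{-t}$.
\item The projection of a fixed unit vector onto a uniformly random $k$-dimensional subspace of $\R^N$ has squared norm at most $C(k+t)/N$, except with probability $e^{-t}$.
\end{enumerate}
\end{lemma}

The lower bounds use the cone $\calP_d$ of positive definite matrices with the Riemannian metric $|H|_\Sigma=\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_F$. Every invertible $F$ acts on $\calP_d$ as an isometry. Write $\Sigma=O\diag(e^{x})O^\top$, with $O$ orthogonal and $x$ in the chamber $\calC=\{x_1>\dots>x_d\}$. The Riemannian volume is a constant multiple of $\det(\Sigma)^{-(d+1)/2}d\Sigma$. By the Jacobian of the spectral decomposition \cite{M82}, we can normalize it to be
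\begin{equation}\label{eq:polar}
J(x)\,dx\,dO,\qquad J(x)=\prod_{i<j}\sinh\frac{x_i-x_j}{2},
\end{equation}
where $dO$ is Haar probability measure. Integrals over $\calP_d$ are with respect to this volume. The vectors $\partial/\partial x_i$ are orthonormal and perpendicular to the orbits of the orthogonal group. Hence $|\nabla f|\ge|\nabla_xf|$ for smooth $f$, with equality if $f$ does not depend on $O$.

\section{Main Algorithm}
$\alg$ splits the coordinates into $g$ consecutive nonempty blocks of size at most $w=\lceil d/g\rceil$, and then proceeds as follows.
\begin{enumerate}
\item Subsample the records, and compute the Cholesky factor $L$ of their Gram matrix.
\item Test that no record has much leverage in any one block.
\item Perturb the diagonal blocks of $L$ with Wishart noise.
\item Perturb the blocks below the diagonal with Gaussian noise that grows geometrically with the distance from the diagonal.
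\end{enumerate}
To see where the rate comes from, note that a typical record has leverage about $w/n$ in each block. A diagonal block is recovered from about $w$ Gaussian samples, so the total squared privacy loss of Step 3 is about $g\cdot w\cdot(w/n)^2$. This is small once $n\gtrsim w\sqrt d$. Step 4 hides the rest of $L$ at no cost in samples, but inflates $\log\kappa$ in proportion to $g$. Taking $g\approx\log\kappa$ gives $n\approx d^{3/2}/\log\kappa$.

Fix a large absolute constant $C_0\ge1$. The parameters are
\[
\rho=(d\Lambda)^2,\quad
g=\min\Big\{\lfloor\sqrt d\rfloor,\ 1+\Big\lfloor\frac{\log(\kappa/2)}{4\log\rho}\Big\rfloor\Big\},\quad
m=\lceil C_0w\Lambda\rceil,\quad
h=\frac{1}{20\Lambda\sqrt{C_0d}},\quad
p=\frac{\eps}{21}.
\]
Note that $\Lambda>3.9$ and $gw\le2d$. In this section the subscripts $j$, $<j$ and $\le j$ refer to blocks. Proofs omitted from the main text are in Appendix~\ref{app:alg}.

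\subsection{Computing Block Leverages}
\begin{definition}
For a dataset $S$, let $A=\sum_{x\in S}xx^\top$. If $A$ is invertible, write $A=LL^\top$ with $L$ lower triangular with positive diagonal, and set
\[
\mu(S)=\max_{x\in S}\ \max_{j\le g}\ |(L^{-1}x)_j|^2 .
\]
Otherwise set $\mu(S)=\infty$.
\end{definition}

These quantities have a regression meaning. Regressing block $j$ on the earlier blocks gives the coefficient matrix and residual Gram matrix
\[
B_j=A_{j,<j}A_{<j}^{-1}=L_{j,<j}L_{<j}^{-1},\qquad R_j=A_{jj}-B_jA_{<j,j}=L_{jj}L_{jj}^\top .
\]
Forward substitution gives $(L^{-1}x)_j=L_{jj}^{-1}(x_j-B_jx_{<j})$. If every record is multiplied by a lower triangular $F$ with positive diagonal, then $L$ becomes $FL$ and $\mu$ is unchanged. In particular, $\mu$ does not depend on the units of the features.

Adding a record can change $\mu$ arbitrarily. Removing one from a dataset with small $\mu$ cannot increase it by much.

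\begin{lemma}\label{lem:remove}
Let $S'=S\cup\{x\}$ satisfy $\mu(S')\le eh$. Make the triangular change of coordinates that turns the Gram matrix of $S'$ into $I$, and let $v$ be the image of $x$. Then $|v|^2\le1/(6\Lambda)$, the Gram matrix of $S$ is invertible, and for $S$ we have
\[
B_j=-\frac{v_jv_{<j}^\top}{1-|v_{<j}|^2},\qquad
R_j=I-\frac{v_jv_j^\top}{1-|v_{<j}|^2},\qquad
\mu(S)\le e^{1/\Lambda}\mu(S').
\]
\end{lemma}

\subsection{Applying the Test}
The algorithm continues with probability $0.9\,\phi(\mu(S))$, where
\[
\phi(\mu)=\min\{1,(h/\mu)^\Lambda\}\ \text{ if }\mu\le eh,\qquad \phi(\mu)=0\ \text{ otherwise}.
\]
The cutoff at $eh$ lowers $\min\{1,(h/\mu)^\Lambda\}$ by at most $e^{-\Lambda}$. Lemma~\ref{lem:remove} therefore gives
\begin{equation}\label{eq:test}
\phi(\mu(S'))\le e\,\phi(\mu(S))+e^{1-\Lambda}.
\end{equation}
This inequality goes in one direction only. Subsampling supplies the other.

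\begin{lemma}\label{lem:onesided}
Suppose a mechanism $\core$ satisfies
\begin{equation}\label{eq:onesided}
\Prob[\core(S\cup\{x\})\in E]\le21\,\Prob[\core(S)\in E]+\delta
\end{equation}
for all $S,x,E$. Then keeping each record independently with probability $p=\eps/21$ and running $\core$ on the result is $(\eps,\delta)$-DP.
\end{lemma}

\subsection{Sampling}
For each block $j$, let $W_j$ be the empirical second moment of $m$ independent standard Gaussian vectors of that block's dimension. Let $K_j$ be the Cholesky factor of $W_j$, and $K=\diag(K_1,\dots,K_g)$. Let $\tilde G$ have independent standard normal entries strictly below the block diagonal and zeros elsewhere. With $\Gamma=\diag(\rho I,\rho^2I,\dots,\rho^gI)$, set
\[
G=\Gamma\tilde G\Gamma^{-1},\qquad \hat L=L\,K\,(I+G).
\]
The entries in block $(j,i)$ of $G$ have standard deviation $\rho^{j-i}$. We first bound the distortion.

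\begin{lemma}\label{lem:noise}
Let $\calE$ be the event that $0.9I\preceq W_j\preceq1.1I$ for all $j$ and $1+\|\tilde G\|\le d\Lambda$. Then $\Prob[\calE]\ge1-(g+1)e^{-\Lambda}$, and on $\calE$,
\[
0.9\,\rho^{-4(g-1)}A\ \preceq\ \hat L\hat L^\top\ \preceq\ 1.1\,\rho^{4(g-1)}A .
\]
\end{lemma}

The order of the factors in $\hat L$ matters for privacy. Multiplying out gives
\begin{equation}\label{eq:rows}
\hat L_{jj}=L_{jj}K_j,\qquad
\hat L_{j,<j}=B_j\hat L_{<j}+\hat L_{jj}G_{j,<j}.
\end{equation}
The large noise in block row $j$ is thus shaped by the already private matrix $\hat L_{jj}$, and reveals nothing further about $R_j$. It exceeds the noise in the earlier rows by a factor $\rho$, which hides $B_j$.

\begin{lemma}\label{lem:private}
Let $S'=S\cup\{x\}$ satisfy $\mu(S')\le eh$, and let $P$ and $P'$ be the laws of $\hat L$ on $S$ and $S'$. Then $P'(E)\le e^2P(E)+(2g+2)e^{-\Lambda}$ for every event $E$.
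\end{lemma}

\subsection{Overall Algorithm}
Algorithm~\ref{alg:main} assembles the pieces. The parameter $n$ is public and is used only for the final scaling. Privacy does not require it to equal $|D|$.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{Input:} dataset $D$, nominal size $n$, looseness $\kappa$, privacy parameters $\eps,\delta$
\STATE $S\gets$ keep each record of $D$ independently with probability $p$
\STATE Compute $\mu(S)$, and the Cholesky factor $L$ if it exists
\STATE With probability $1-0.9\,\phi(\mu(S))$, return $\bot$
\STATE Sample $K$ and $G$, and set $\hat L\gets LK(I+G)$
\STATE Return $\hat\Sigma\gets\hat L\hat L^\top/(pn)$
\end{algorithmic}
\caption{$\alg$}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Privacy.} Let $\core$ consist of Lines 3--6. We verify \eqref{eq:onesided}. If $\bot\in E$, its right side is at least $2.1$. If $\bot\notin E$ and $\mu(S')>eh$, its left side is zero. Otherwise, by \eqref{eq:test} and Lemma~\ref{lem:private}, the left side is at most
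\[
e^3\,\Prob[\core(S)\in E]+(e^3+2g+2)e^{-\Lambda}\ \le\ 21\,\Prob[\core(S)\in E]+\delta .
\]
Lemma~\ref{lem:onesided} gives $(\eps,\delta)$-DP.

\emph{Utility.} We have $g\ge\min\{\sqrt d/2,\ \log\kappa/(8\log\rho)\}$ and $\log\rho\le4\Lambda$. Hence $\sqrt d\le w\le4\sqrt d+64\Lambda d/\log\kappa$. The hypothesis on $n$ then gives $pn\ge C_1\Lambda^2w\sqrt d$, where $C_1$ is as large as we like.

By triangular equivariance we may take $\Sigma=I$. Let $N=|S|$. By a Chernoff bound and Lemma~\ref{lem:tails}(2), with probability at least $0.96$ we have $|N/(pn)-1|\le0.04$ and $0.9I\preceq A/(pn)\preceq1.1I$.

Given $N$, the matrix with rows $(L^{-1}x)^\top$, $x\in S$, is the Gram--Schmidt orthonormalization of a Gaussian matrix. Its columns are a uniformly random orthonormal frame in $\R^N$. Each $|(L^{-1}x)_j|^2$ is therefore the squared projection of a unit vector onto a random subspace of dimension at most $w$. By Lemma~\ref{lem:tails}(3) and a union bound, with probability at least $0.98$,
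\[
\mu(S)\le C\,\frac{w+\log(50Ng)}{N}.
\]
The right side decreases in $N$. For $N\ge0.96pn$ it is $O\big((1+\log C_1)/(C_1\Lambda\sqrt d)\big)$, which is at most $h$ for large $C_1$. The test then passes with probability $0.9$, and $\calE$ fails with probability at most $0.06$. Altogether, with probability more than $2/3$, Lemma~\ref{lem:noise} shows that $\hat\Sigma$ is a $2\rho^{4(g-1)}$-bound. This factor is at most $\kappa$ by the choice of $g$.

\emph{Time.} The Gram matrix and the leverages take $O(nd^2+d^3)$ operations. The noise takes $O(mwd+d^3)=O(d^3\Lambda)$.
\end{proof}

When $\kappa=2$ we have $g=1$. Then $\mu$ is the usual maximum leverage and $\hat L\hat L^\top=LW_1L^\top$ with $W_1$ rotation invariant in law, so the algorithm is linearly equivariant.

\section{Lower Bounds}
We bound the Fisher information of the output from both sides. Proofs of the three lemmas are in Appendix~\ref{app:lower}.

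\subsection{Information Released by a Private Mechanism}
Let $Y=\calM(X_1,\dots,X_n)$ with $X_i\sim\calN(0,\Sigma)$ independent. Identify a symmetric matrix $H$ with the tangent vector $\Sigma^{1/2}H\Sigma^{1/2}$. The score of record $i$ is then $s_i=\frac12(Z_iZ_i^\top-I)$, where $Z_i=\Sigma^{-1/2}X_i$.

Fix any $\Sigma_0\succ0$, and let $\nu$ be the law of $Y$ under $\Sigma_0$. On compact subsets of $\{\Sigma\prec\Sigma_0\}$, the Gaussian likelihood ratio of $\Sigma$ to $\Sigma_0$ and each of its derivatives in $\Sigma$ are bounded uniformly in the data. Taking its conditional expectation given $Y$ shows that $Y$ has a positive density $q(y\mid\Sigma)$ with respect to $\nu$. This density is smooth in $\Sigma$, and $\nabla\log q(Y\mid\Sigma)=\E[\sum_is_i\mid Y]$. Define
\[
\calI(\Sigma)=\E\,|\nabla\log q(Y\mid\Sigma)|^2=\E\,\Big\|\E\Big[\sum_is_i\Bigm|Y\Big]\Big\|_F^2 .
\]

\begin{lemma}\label{lem:fisher}
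If $\calM$ is $(\eps,\delta)$-DP with $\delta\le(\eps/d)^3$, then $\calI(\Sigma)\le Cn^2\eps^2$ for every $\Sigma$.
\end{lemma}

\subsection{Information Needed for a Bound}
The van Trees argument compares the energy $\int|\nabla f|^2$ of the square root of a posterior with that of the square root of the prior. In Euclidean space a wide prior has almost no energy. In $\calP_d$, negative curvature forces every density to have energy at least
\[
\lambda_d=\frac{d^3-d}{48}.
\]
The quantity we seek is of order $d^3/\log^2\kappa$, far smaller than $\lambda_d$. Estimates that lose a constant factor are therefore useless. We need two estimates in which $\lambda_d$ appears with coefficient exactly one.

The first says that concentrating near a point takes extra energy. Fix $r>0$ and $\theta\in\{0,1\}$. For $\Sigma,\hat\Sigma\in\calP_d$, let $x_1,\dots,x_d$ be the logarithms of the eigenvalues of $\hat\Sigma^{-1}\Sigma$, and let $\bar x$ be their mean. Set
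\[
k(\Sigma,\hat\Sigma)=\#\{i:|x_i-\theta\bar x|\le r\}.
\]

\begin{lemma}\label{lem:uncertainty}
For every $\hat\Sigma\in\calP_d$, every $t\ge0$ and every smooth compactly supported $f$ on $\calP_d$,
\[
\int|\nabla f|^2\ \ge\ \int\Big(\lambda_d+\frac t2\,k(\cdot,\hat\Sigma)^2-t^2dr^2\Big)f^2 .
\]
\end{lemma}

The second gives a prior of nearly minimal energy.

\begin{lemma}\label{lem:prior}
For every $T>0$ there is a smooth $u$, compactly supported in $\{e^{-T}I\prec\Sigma\prec e^TI\}$, with $\int u^2=1$ and
\[
\int|\nabla u|^2\le\lambda_d+3d^3/T^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r=\log\kappa$ and $T=80r$. Take $\theta=0$ for the first version of the theorem and $\theta=1$ for the second. Draw $\Sigma$ from the density $u^2$ of Lemma~\ref{lem:prior}, and define $q$ using $\Sigma_0=2e^TI$. For each output $y$, put $f_y=u\sqrt{q(y\mid\cdot)}$. Then
\[
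|\nabla f_y|^2=q|\nabla u|^2+u\,\nabla u\cdot\nabla q+\tfrac14u^2q\,|\nabla\log q|^2 .
\]
The middle term integrates to zero over $y$, because $\int q\,d\nu=1$. Hence
\begin{equation}\label{eq:vantrees}
\int\!\!\int|\nabla f_y|^2\,d\nu(y)=\int|\nabla u|^2+\tfrac14\E\,\calI(\Sigma)\ \le\ \lambda_d+\frac{d^3}{2048r^2}+\tfrac14\E\,\calI(\Sigma).
\end{equation}

Now apply Lemma~\ref{lem:uncertainty} to $f_y$ with $\hat\Sigma=y$. If $y$ is not a positive definite matrix, set $k=0$; the inequality then follows from the case $t=0$. The function $f_y(\Sigma)^2$ is the joint density of $(\Sigma,Y)$, and the accuracy hypothesis gives $\E k^2\ge d^2/8$. With $t=d/(32r^2)$, the left side of \eqref{eq:vantrees} is at least
\[
\lambda_d+\frac{td^2}{16}-t^2dr^2=\lambda_d+\frac{d^3}{1024r^2}.
\]
The two copies of $\lambda_d$ cancel, leaving $\E\,\calI(\Sigma)\ge d^3/(512r^2)$. Lemma~\ref{lem:fisher} completes the proof.
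\end{proof}

\subsection{Equivariant Mechanisms}
Symmetry determines the law of an equivariant random subspace, and hence its information, exactly.

\begin{theorem}\label{thm:subspace}
Let $\delta\le(\eps/d)^3$ and $1\le k<d$. Let $\calM$ be $(\eps,\delta)$-DP and linearly equivariant, with outputs that are $k$-dimensional subspaces or $\bot$. If it returns a subspace with probability $\beta$ on $n$ samples from $\calN(0,I)$, then $n\ge c\sqrt{\beta\,dk(d-k)}/\eps$.
\end{theorem}

\begin{proof}
By equivariance, a subspace $V$ is returned with probability $\beta$ under every $\Sigma$. Under $\Sigma=I$ its conditional law is rotation invariant, and so uniform. Under general $\Sigma$ it is the image of the uniform law by $\Sigma^{1/2}$. This is the law of the span of $k$ independent vectors $U_1,\dots,U_k\sim\calN(0,\Sigma)$.

Fisher information depends only on the family of output laws, so we may compute it from this description. Take $\Sigma=I$, and let $\Pi_V$ be the orthogonal projection onto $V$. Rotation invariance gives $\E[U_iU_i^\top\mid V]=(d/k)\Pi_V$. The score of $V$ is therefore $\frac12(d\,\Pi_V-kI)$, and the score of $\bot$ is zero. Thus $\calI(I)=\beta\,dk(d-k)/4$, and Lemma~\ref{lem:fisher} applies.
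\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equi}]
Given $\hat\Sigma$, release the span of $k=\lfloor d/2\rfloor$ samples from $\calN(0,\hat\Sigma)$. This post-processing preserves privacy and equivariance, and $k(d-k)\ge2d^2/9$. Apply Theorem~\ref{thm:subspace}.
\end{proof}

\subsection{Consequences for Regression}
Data bounds need not be ellipsoids. The next result covers any convex region that holds most of the data and has roughly the right volume. Write $E_\Sigma=\{z:z^\top\Sigma^{-1}z\le d\}$.

\begin{corollary}\label{cor:convex}
Let $\kappa\ge1$ and $\delta\le(\eps/d)^3$. Suppose that for every $\Sigma$, given $n$ samples from $\calN(0,\Sigma)$, an $(\eps,\delta)$-DP mechanism returns with probability at least $1/2$ a convex body $\mathcal B$ with $\calN(0,\Sigma)$-measure at least $0.95$ and $\vol(\mathcal B)\le\kappa^d\vol(E_\Sigma)$. Then $n\ge c\,d^{3/2}/(\eps\log(d\kappa))$.
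\end{corollary}

\begin{proof}
Such a body contains the origin, since otherwise it lies in a halfspace of measure $1/2$. So $\mathcal B\subseteq\mathcal B-\mathcal B$, and the Rogers--Shephard inequality gives $\vol(\mathcal B-\mathcal B)\le4^d\vol(\mathcal B)$. Let $E_{\hat\Sigma}$ be the smallest ellipsoid containing $\mathcal B-\mathcal B$. By John's theorem, $E_{\hat\Sigma}\subseteq\sqrt d\,(\mathcal B-\mathcal B)$. If $e^{x_1},\dots,e^{x_d}$ are the eigenvalues of $\Sigma^{-1}\hat\Sigma$, comparing volumes gives $\sum_ix_i\le2d\log(4\sqrt d\,\kappa)$.

For $X\sim\calN(0,\Sigma)$, the form $Q=X^\top\hat\Sigma^{-1}X$ satisfies $\E Q^2\le3(\E Q)^2$. By Paley--Zygmund, $\Prob[Q>\E Q/2]\ge1/12$. Since $\Prob[Q>d]\le0.05$, we get $\sum_ie^{-x_i}=\E Q\le2d$. Hence
\[
\sum_i|x_i|\le\sum_ix_i+2\sum_ie^{-x_i}\le2d\log(4\sqrt d\,\kappa)+4d .
\]
At least half of the $x_i$ are therefore $O(\log(d\kappa))$ in absolute value. Apply Theorem~\ref{thm:lower}.
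\end{proof}

Take $\eps$ constant and $\delta=d^{-3}\eps^3$. Linear regression with Gaussian features and noise can be solved to constant relative prediction error from $\tilde O(d)$ samples \cite{BHH24}. In contrast, any method that publishes a preconditioner or a convex clipping region, with looseness $\kappa\le\exp(d^{o(1)})$, needs $d^{3/2-o(1)}$ samples. Learning bounds is polynomially harder than the regression they are meant to enable.

The same conclusion applies to aggregation. Suppose the non-private models are Gaussian, as in the utility analysis of \cite{AJRV23}. One might hope to improve axis-aligned depth by first learning a basis and a box that fit the models. By Corollary~\ref{cor:convex}, a box of polynomial looseness already needs $\Omega(d^{3/2}/\log d)$ models. Exact Tukey depth locates their center with $\tilde O(d)$ \cite{BGSUZ21}.

\section{Future Directions}
The main remaining gap is the dependence on $\eps$ when $\log\kappa>\sqrt d$. Our algorithm pays $d/\eps$ because it subsamples, and the lower bound leaves room for about $d+(1+d^{3/2}/\log\kappa)/\eps$. It would also be useful to extend the algorithm to heavy-tailed features, by removing records of large block leverage instead of abstaining. More broadly, the lower bound measures how much the bottom of the spectrum rises when a density is confined near a point. The same comparison may determine the cost of rough private estimation in other models with noncompact symmetry.

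\appendix
\section{Appendix}

\subsection{Omitted Proofs for the Algorithm}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:remove}]
Write $\mu'=\mu(S')$ and $\ell=g\mu'$. Since $g\le\sqrt d$, we have $\ell\le e/(20\Lambda)\le1/(6\Lambda)$. In the new coordinates every $z\in S'$ has $|z_j|^2\le\mu'$ for all $j$, and so $|z|^2\le\ell$. The Gram matrix of $S$ is $I-vv^\top$, which is invertible. The formulas for $B_j$ and $R_j$ follow from
\[
(I-v_{<j}v_{<j}^\top)^{-1}v_{<j}=\frac{v_{<j}}{1-|v_{<j}|^2}.
\]
For $z\in S$ they give
\[
|z_j-B_jz_{<j}|\le\sqrt{\mu'}\Big(1+\frac{\ell}{1-\ell}\Big)=\frac{\sqrt{\mu'}}{1-\ell},
\qquad
R_j\succeq\frac{1-|v_{\le j}|^2}{1-|v_{<j}|^2}\,I\succeq(1-\ell)I .
\]
Hence $\mu(S)\le\mu'(1-\ell)^{-3}\le\mu'e^{6\ell}\le\mu'e^{1/\Lambda}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onesided}]
Fix $D,x,E$, and let $S$ be the subsample of $D$. Put $a=\Prob[\core(S)\in E]$ and $b=\Prob[\core(S\cup\{x\})\in E]$, so that $b\le21a+\delta$. The probability of $E$ is $a$ on input $D$, and $a'=(1-p)a+pb$ on input $D\cup\{x\}$. Thus $a'\le(1+\eps)a+\delta\le e^\eps a+\delta$, and $a\le a'/(1-p)\le e^\eps a'$.
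\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By Lemma~\ref{lem:tails}(2), each $W_j$ violates its bounds with probability at most $e^{-\Lambda}$ when $C_0$ is large. By Gaussian concentration, $\|\tilde G\|_F\le d+\sqrt{2\Lambda}$ except with probability $e^{-\Lambda}$. Since $1+d+\sqrt{2\Lambda}\le d\Lambda$, the probability bound follows.

We have $\tilde G^g=0$, so $(I+\tilde G)^{-1}=\sum_{i<g}(-\tilde G)^i$. On $\calE$, both $I+\tilde G$ and its inverse therefore have norm at most $(d\Lambda)^{g-1}\le\rho^{g-1}$. Conjugation by $\Gamma$ multiplies norms by at most $\rho^{g-1}$. So $I+G$ and its inverse have norm at most $\rho^{2(g-1)}$. The claim follows from $\hat L\hat L^\top=LK(I+G)(I+G)^\top K^\top L^\top$ and $0.9I\preceq KK^\top\preceq1.1I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:private}]
Use the coordinates of Lemma~\ref{lem:remove}. This applies the same invertible map to both outputs. On $S'$ the coefficient matrices are now $0$ and the residual Gram matrices are $I$. We write $B_j$ and $R_j$ for their values on $S$.

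By \eqref{eq:rows}, the output can be generated in two stages. First, for each $j$, draw $m$ Gaussian vectors whose covariance is the $j$th residual Gram matrix, and let $\hat L_{jj}$ be the Cholesky factor of their empirical second moment. Second, generate the rows $\hat L_{j,<j}$ in order. Append the first-stage vectors to the output, which can only make the claim stronger. It suffices to show that, for an output generated from $S'$, the log-likelihood ratio of $S'$ to $S$ exceeds $2$ with probability at most $(2g+2)e^{-\Lambda}$.

\emph{First stage.} The matrix $R_j$ agrees with $I$ except in one direction, where its eigenvalue is $1/(1+\sigma_j)$ with
\[
\sigma_j=\frac{|v_j|^2}{1-|v_{\le j}|^2}\le6h .
\]
The log-likelihood ratio of this stage is therefore
\[
\sum_{j=1}^g\sum_{i=1}^m\frac{\sigma_j\gamma_{ji}^2-\log(1+\sigma_j)}{2}
\ \le\ \sum_{j,i}\frac{\sigma_j}{2}(\gamma_{ji}^2-1)+\frac m4\sum_j\sigma_j^2 ,
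\]
where the $\gamma_{ji}$ are independent standard normals. Recall that $mg\le4C_0d\Lambda$. By Lemma~\ref{lem:tails}(1), except with probability $e^{-\Lambda}$, the ratio is at most
\[
6h\sqrt{mg\Lambda}+6h\Lambda+9h^2mg\ \le\ 0.6+0.3+0.09\ <\ 1 .
\]

\emph{Second stage.} Under $S'$ we have $\hat L=K(I+G)=\Gamma K(I+\tilde G)\Gamma^{-1}$. Condition on the first stage and on the earlier rows. Under either dataset, $\hat L_{j,<j}$ is a fixed matrix plus the Gaussian noise $\rho^jK_j\tilde G_{j,<j}\Gamma_{<j}^{-1}$. The two fixed matrices differ by $B_j\hat L_{<j}$. In units of the noise, this difference has length
\[
\Delta_j=\big\|\rho^{-j}K_j^{-1}B_j\hat L_{<j}\Gamma_{<j}\big\|_F
=\big\|\rho^{-j}K_j^{-1}B_j\Gamma_{<j}K_{<j}(I+\tilde G)_{<j}\big\|_F .
\]
The log-likelihood ratio of row $j$ is $\Delta_j\xi_j+\Delta_j^2/2$, where $\xi_j$ is conditionally standard normal.

We have $\|\rho^{-j}\Gamma_{<j}\|\le1/\rho$, and Lemma~\ref{lem:remove} gives $\|B_j\|_F\le1/2$. On $\calE$, it follows that $\Delta_j\le d\Lambda/\rho=1/(d\Lambda)$. Except with probability $ge^{-\Lambda}$, every $\xi_j$ is at most $\sqrt{2\Lambda}$. The second stage then contributes at most
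\[
g\Big(\frac{\sqrt{2\Lambda}}{d\Lambda}+\frac{1}{2(d\Lambda)^2}\Big)<1 .
\]
The three failure probabilities, including that of $\calE$, add up to at most $(2g+2)e^{-\Lambda}$.
\end{proof}

\subsection{Omitted Proofs for the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
Fix $i$. Put $M(Y)=\E[s_i\mid Y]$ and $\eta^2=\E\|M(Y)\|_F^2$. By the triangle inequality in $L^2$, it suffices to show $\eta\le C\eps$.

Let $Y'$ be the output when $X_i$ is replaced by an independent copy. Then $Y'$ has the law of $Y$ and is independent of $X_i$. Let $P$ be the law of $(X_i,Y)$ and $Q$ the law of $(X_i,Y')$. A replacement is a removal followed by an addition, so $P(E)\le e^{2\eps}Q(E)+4\delta$ for all $E$, and likewise with $P$ and $Q$ exchanged. The measure $(P-e^{2\eps}Q)_+$ is thus dominated by $P$ and has mass at most $4\delta$. H\"older's inequality gives, for $F\ge0$,
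\begin{equation}\label{eq:holder}
\E_PF\le e^{2\eps}\,\E_QF+(4\delta)^{2/3}\|F\|_{L^3(P)} ,
\end{equation}
and likewise with $P$ and $Q$ exchanged.

Let $F=\langle M(y),s_i\rangle$, so that $\E_PF=\eta^2$. By H\"older and Jensen, under both laws $\|F\|_{L^3}\le(\E\|s_i\|_F^6)^{1/3}\le Cd^2$. For a fixed symmetric $H$, the variable $\langle H,s_i\rangle$ has mean zero and variance $\|H\|_F^2/2$. Hence $\E_QF_+=\E_QF_-\le\eta/2$. Apply \eqref{eq:holder} to $F_+$, and its exchanged form to $F_-$. This gives
\[
\eta^2\le\sinh(2\eps)\,\eta+C\delta^{2/3}d^2\le4\eps\eta+C\eps^2 ,
\]
which implies $\eta\le C'\eps$.
\end{proof}

The next two proofs share a computation on the chamber $\calC$. Write $x_{ij}=x_i-x_j$, and define vector fields $a=\nabla\log J$ and $a^0$ by
\[
a_i=\frac12\sum_{j\ne i}\coth\frac{x_{ij}}2,\qquad a^0_i=\sum_{j\ne i}\frac1{x_{ij}} .
\]
For a vector field $b$, put $\Phi(b)=\frac12\dv b+\frac14|b|^2$. We claim that
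\begin{align}
\Phi(a)&=\lambda_d-\frac18\sum_{i<j}\csch^2\frac{x_{ij}}2,\label{eq:Q}\\
\Phi(a^0)&=-\frac18\sum_{i<j}\Big(\frac2{x_{ij}}\Big)^2 .\label{eq:Q0}
\end{align}
Let $c_{ij}=\coth(x_{ij}/2)$ and $\Psi=\sum_{i<j}\csch^2(x_{ij}/2)$. The addition formula for $\coth$ gives $c_{ij}c_{il}+c_{ji}c_{jl}+c_{li}c_{lj}=1$ for distinct $i,j,l$. Together with $\coth^2=1+\csch^2$, this yields
\[
|a|^2=\frac12\Big[\binom d2+\binom d3+\Psi\Big],\qquad \dv a=-\frac12\Psi .
\]
Since $\frac18\binom{d+1}3=\lambda_d$, we obtain \eqref{eq:Q}. With $1/x_{ij}$ in place of $c_{ij}$, the three-term sum is zero. So $|a^0|^2=2\sum_{i<j}x_{ij}^{-2}=-\dv a^0$, which gives \eqref{eq:Q0}. Because $\sinh s\ge s$ for $s\ge0$, we conclude that
\begin{equation}\label{eq:compare}
\Phi(a)\le\lambda_d\le\Phi(a)-\Phi(a^0).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:uncertainty}]
After an isometry we may take $\hat\Sigma=I$. Fix $O$ and regard $f$ as a smooth compactly supported function of $x$. By \eqref{eq:polar} and $|\nabla f|\ge|\nabla_xf|$, it suffices to prove the inequality on $\calC$ with the measure $J\,dx$.

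Let $y_i(x)$ be $x_i-\theta\bar x$ clipped to $[-r,r]$. Define
\[
b=a^0-2ty,\qquad V=\tfrac12(b-a).
\]
The function $1/s-\frac12\coth(s/2)$ is smooth at $s=0$, so $V$ is locally Lipschitz on all of $\R^d$. Also $J$ vanishes on the boundary of $\calC$. We may therefore integrate by parts with no boundary term:
\[
0\le\int_\calC|\nabla f-Vf|^2J=\int_\calC|\nabla f|^2J+\int_\calC\big(\dv V+V\cdot a+|V|^2\big)f^2J .
\]
Expanding shows that $\dv V+V\cdot a+|V|^2=\Phi(b)-\Phi(a)$. Moreover,
\[
\Phi(b)=\Phi(a^0)-t\,(\dv y+a^0\cdot y)+t^2|y|^2 .
\]
By \eqref{eq:compare}, it follows that
\[
\int_\calC|\nabla f|^2J\ \ge\ \int_\calC\Big(\lambda_d+t\,(\dv y+a^0\cdot y)-t^2|y|^2\Big)f^2J .
\]

It remains to bound the terms involving $y$. Clearly $|y|^2\le dr^2$. Almost everywhere, $\dv y=k(1-\theta/d)\ge k/2$. Finally,
\[
a^0\cdot y=\sum_{i<j}\frac{y_i-y_j}{x_i-x_j}\ge\binom k2 ,
\]
because clipping is monotone, so that every term is nonnegative, and each pair of unclipped coordinates contributes $1$. Hence $\dv y+a^0\cdot y\ge k^2/2$.
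\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Let $\Omega=\{T>x_1>\dots>x_d>-T\}$, and consider
\[
v_0(x)=\det\Big[\sin\frac{\pi l(x_i+T)}{2T}\Big]_{i,l=1}^d .
\]
This function is smooth, is not identically zero on $\Omega$, and vanishes on $\partial\Omega$. It is an eigenfunction of $-\Delta$ with eigenvalue $(\pi/2T)^2\sum_{l\le d}l^2<3d^3/T^2$. Since $\Omega$ is a convex polytope, $v_0\in H_0^1(\Omega)$. By density there is $v\in C_c^\infty(\Omega)$ with $\int v^2=1$ and $\int|\nabla v|^2\le3d^3/T^2$.

Define $u(\Sigma)=J(x)^{-1/2}v(x)$. On its support the eigenvalues of $\Sigma$ are distinct, so $u$ is smooth on $\calP_d$. By \eqref{eq:polar}, $\int u^2=1$. Integrating by parts and using \eqref{eq:compare},
\[
\int|\nabla u|^2=\int_\Omega\big|\nabla v-\tfrac12av\big|^2dx=\int_\Omega\big(|\nabla v|^2+\Phi(a)v^2\big)\,dx\le\frac{3d^3}{T^2}+\lambda_d .\qedhere
\]
\end{proof}

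We end with the elementary bound quoted in the introduction.

\begin{lemma}\label{lem:trivial}
For any finite $\kappa>1$, an algorithm that returns a $\kappa$-bound with probability at least $2/3$ for every $\Sigma$ needs $n\ge d$, even without privacy.
\end{lemma}

\begin{proof}
Let $n<d$ and $\Sigma=O\diag(1,\dots,1,\eta)O^\top$ with $O$ uniformly random. The law of the $n\times d$ data matrix $X$ is invariant under rotations on the right, so it is determined by the law of $XX^\top$. That matrix is a Wishart matrix with $d-1\ge n$ degrees of freedom, which has a density, plus $\eta$ times an independent rank-one matrix. Its law converges in total variation as $\eta\to0$. So for small $\eta$, no test distinguishes $\eta$ from $\eta/\kappa^3$ with probability $2/3$. The smallest eigenvalue of a $\kappa$-bound would give such a test.
\end{proof}

\end{document}
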